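\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\title{The worst case of the inexact Newton-based matrix splitting method with zero-started LSQR for the generalized absolute value equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} The inexact Newton-based matrix splitting (INMS) method of Yu, Chen and Han accepts any inner approximation that passes a residual test, and it is implemented with LSQR. We study LSQR started from zero, stopped as soon as the test holds, and run in exact arithmetic. Every finite sequence that passes the test strictly is shown to be reproduced by this implementation, to any accuracy, on a larger equation with almost the same contraction bound. Consider equations of arbitrary order with contraction bound $q\in(0,1)$ and inner condition number at most $\kappa$. For $\kappa>\sqrt2$, we obtain the exact worst-case residual for every sequence of tolerances, and the convergence threshold for a constant tolerance is $(1-q)/(1+q)$, the same as for an arbitrary inner solver. The constant $\sqrt2$ is critical: for $\kappa\le\sqrt2$ the threshold is strictly larger, and it is at least $1-8q^2$ if $q<1/4$.

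{\small {\it Keywords.} Generalized absolute value equation; Matrix splitting; Inexact method; LSQR; Lower bound.}
\end{quote}

\section{Introduction}\label{sec:intro}
Given $A,B\in\R^{n\times n}$ and $b\in\R^n$, the generalized absolute value equation (GAVE) asks for $x\in\R^n$ with
\begin{equation}\label{eq:gave}
F(x):=Ax-B|x|-b=0,
\end{equation}
where the absolute value acts on each entry. The equation goes back to Rohn~\cite{rohn}. It is closely tied to the linear complementarity problem~\cite{mm}, and deciding its solvability is NP-hard~\cite{mang07}. A survey of theory and algorithms is given in~\cite{survey}.

Among the Newton-type algorithms for the GAVE~\eqref{eq:gave}, the generalized Newton method~\cite{mang09} changes its coefficient matrix from step to step. The Picard method~\cite{rhf} and the modified Newton-type method~\cite{wcc} keep it fixed, and both belong to the Newton-based matrix splitting (NMS) family of Zhou, Wu and Li~\cite{zwl}. For a splitting $A=M-N$ and a matrix $\Omega$, an NMS step solves a linear system with the matrix $\Omega+M$. Let $q$ and $\kappa$ satisfy
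\begin{equation}\label{eq:qk}
\|(\Omega+M)^{-1}\|\,(\|\Omega+N\|+\|B\|)\le q,\qquad \|\Omega+M\|\,\|(\Omega+M)^{-1}\|\le\kappa .
\end{equation}
The NMS method converges when $q<1$. Yu, Chen and Han~\cite{ych} introduced its inexact version, the INMS method, in which the linear system may be left with a residual of norm $\theta\|F(x^k)\|$. They proved convergence for $\theta<(1-q)/(\kappa+q)$. Tests of this kind also appear in the inexact semi-smooth Newton method~\cite{bfp}, the inexact Douglas--Rachford method~\cite{cyh} and general fixed point iterations~\cite{birken}.

The theory in~\cite{ych} allows the inner residual to point in any direction. The computations there use LSQR~\cite{ps} and begin with $\theta=1/2$. An elementary estimate, recalled in Section~\ref{sec:method}, raises the bound on $\theta$ to $(1-q)/(1+q)$, and a scalar example shows that arbitrary residuals permit no more. That example says nothing about LSQR, which solves a scalar system exactly. LSQR has no freedom at all: its residual is the solution of a minimization problem, and its matrix is the same at every outer step. It is therefore natural to expect a better theorem for LSQR.

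We settle this question for LSQR in the form given in~\cite{ps}, which starts from the zero vector. The inner iteration is stopped as soon as the test holds, arithmetic is exact, and the order of the equation is unrestricted.
\begin{enumerate}
\item Take any GAVE, any splitting and any finite sequence that passes the test strictly. After further unknowns are appended and the matrices are perturbed slightly, there is a right-hand side for which the method with LSQR follows this sequence as closely as desired. The parameter $q$ is almost unchanged, and the condition number exceeds $\max\{\kappa,\sqrt2\}$ by arbitrarily little. If $q<1$, a periodic sequence can be followed forever (Theorem~\ref{thm:real}).
\item Hence, for $0<q<1$ and $\kappa>\sqrt2$, the worst residual ratio after $L$ steps with tolerances $\theta_k$ is exactly $\prod_{k<L}(q+(1+q)\theta_k)$. Every constant tolerance above $(1-q)/(1+q)$ fails on some equation for an open set of starting points (Theorem~\ref{thm:sharp}).
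\item For $0<q<1$ and $\kappa\le\sqrt2$, LSQR does admit a larger tolerance. If $q<1/4$, every $\theta<1-8q^2$ is safe (Theorem~\ref{thm:small}).
\end{enumerate}
The starting vector of LSQR is not specified in~\cite{ych}. Our lower bounds make no claim about LSQR started from the current outer iterate.

The closest precedents known to us prescribe the behaviour of a Krylov method on a single problem. Scott~\cite{scott} steered the Lanczos process through the weights of its starting vector, an idea on which Lemma~\ref{lem:heavy} also rests. Greenbaum, Pt\'ak and Strako\v{s}~\cite{gps} prescribed the residual norms of GMRES, and Vecharynski and Langou~\cite{vl} did so for the initial cycles of restarted GMRES. Here we prescribe residual \emph{vectors} for a whole sequence of systems, whose common matrix has its singular values in a given interval and whose right-hand sides are produced by the outer iteration itself.

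Section~\ref{sec:method} describes the method and the upper bounds. Section~\ref{sec:worst} proves the three results above, Section~\ref{sec:example} exhibits a cycle of order two, and Section~\ref{sec:concl} concludes.

\textbf{Notations.} The symbol $\|\cdot\|$ stands for the Euclidean vector norm and the induced matrix norm, and $\langle u,v\rangle=u^\top v$. We write $X\oplus Y$ for a block diagonal matrix and $(u,v)$ for a stacked column vector. Zero blocks have the size that the context requires. The set of real polynomials $R$ with $\deg R\le j$ and $R(0)=1$ is $\Pi_j$. Empty products equal $1$.

\section{The INMS iterative method with LSQR}\label{sec:method}
We first recall the method of~\cite{ych}. Put
\[
P=\Omega+M,\qquad K=\Omega+N,\qquad G(x)=Kx+B|x|+b,
\]
so that $F(x)=Px-G(x)$. A quadruple $(P,K,B,b)$ with $P$ nonsingular is called an \emph{instance}. Every such quadruple comes from a GAVE and a splitting, for example with $A=P-K$, $M=P$, $N=K$ and $\Omega=0$. We write $\sigma=1/\|P^{-1}\|$, and $\cC(q,\kappa)$ denotes the class of instances, of all orders, that satisfy~\eqref{eq:qk}. On this class $G$ has Lipschitz constant $q\sigma$. If $q<1$, then $P^{-1}G$ is a contraction, so the GAVE has a unique solution $x^*$ and
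\begin{equation}\label{eq:eb}
\|x-x^*\|\le\frac{\|F(x)\|}{(1-q)\sigma}\qquad\text{for all }x.
\end{equation}

\begin{alg}[The INMS iterative method~\cite{ych}]\label{alg:inms}
Choose $x^0$ and tolerances $\theta_k\in[0,1)$. For $k=0,1,\dots$, take any $x^{k+1}$ such that
\begin{equation}\label{eq:test}
\|r^k\|\le\theta_k\|F(x^k)\|,\qquad\text{where } r^k:=G(x^k)-Px^{k+1}.
\end{equation}
\end{alg}

\begin{thm}[{\cite[Theorem~3.1]{ych}}]\label{thm:ych}
On $\cC(q,\kappa)$ with $q<1$, Algorithm~\ref{alg:inms} with a constant tolerance $\theta<(1-q)/(\kappa+q)$ converges linearly to $x^*$ for every $x^0$.
\end{thm}

The condition number disappears when progress is measured by the residual. This device is standard for inexact Newton methods~\cite{des}, and we record its outcome as the benchmark for our lower bounds.

\begin{prop}\label{prop:upper}
On $\cC(q,\kappa)$, the iterates of Algorithm~\ref{alg:inms} satisfy
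\[
\|F(x^{k+1})\|\le\bigl(q+(1+q)\theta_k\bigr)\|F(x^k)\|.
\]
In particular, if $q<1$, they converge to $x^*$ for every constant tolerance $\theta<(1-q)/(1+q)$.
\end{prop}
\begin{proof}
Let $g^k=G(x^k)-G(x^{k+1})$. Since $P(x^k-x^{k+1})=F(x^k)+r^k$, we have
\begin{equation}\label{eq:chain}
F(x^{k+1})=g^k-r^k,\qquad \|g^k\|\le q\sigma\|P^{-1}(F(x^k)+r^k)\|\le q\|F(x^k)+r^k\|.
\end{equation}
Now apply the triangle inequality, \eqref{eq:test} and~\eqref{eq:eb}.
\end{proof}

When LSQR~\cite{ps} is applied to $Pz=c$ from the zero vector, its $j$-th iterate $z_j(c)$ minimizes $\|c-Pz\|$ over the span of $(P^\top P)^iP^\top c$, $0\le i<j$. With $W=PP^\top$, this says that
\begin{equation}\label{eq:min}
r_j(c):=c-Pz_j(c)\ \text{ is the shortest vector in }\ \{R(W)c: R\in\Pi_j\}.
\end{equation}
That set is affine, and therefore
\begin{equation}\label{eq:orth}
\langle r_j(c),\,R(W)c-r_j(c)\rangle=0\qquad\text{for all }R\in\Pi_j .
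\end{equation}
The residual first vanishes when $j$ equals the number of eigenspaces of $W$ in which $c$ has a nonzero component. The following special case of Algorithm~\ref{alg:inms} is thus well defined.

\begin{alg}[The INMS iterative method with zero-started LSQR]\label{alg:lsqr}
Choose $x^0$ and tolerances $\theta_k\in[0,1)$. For $k=0,1,\dots$, put $c^k=G(x^k)$, let $m_k$ be the least $j\ge0$ with $\|r_j(c^k)\|\le\theta_k\|F(x^k)\|$, and set $x^{k+1}=z_{m_k}(c^k)$.
\end{alg}

\section{Worst-case convergence analysis}\label{sec:worst}
We compare Algorithm~\ref{alg:lsqr} with all the sequences that the test~\eqref{eq:test} allows.

\begin{definition}
Points $x^0,\dots,x^L$ form a \emph{strict run} for the tolerances $\theta_0,\dots,\theta_{L-1}\in(0,1)$ if~\eqref{eq:test} holds with strict inequality for $0\le k<L$.
\end{definition}

Two lemmas prepare the construction. The first says that eigenvalues which carry enough weight dictate both the stopping index of LSQR and its final residual.

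\begin{lem}\label{lem:heavy}
Let $\cH$ and $\cL$ be disjoint nonempty sets of eigenvalues of $W$, and let $m=|\cH|$. Let $c=\sum_{t\in\cH\cup\cL}c_t$, where $Wc_t=tc_t$, and $c_t\ne0$ for $t\in\cH$. Put $R_*(\lambda)=\prod_{t\in\cH}(1-\lambda/t)$, $r_*=R_*(W)c$ and, for $t\in\cH$,
\[
h_t=\|c_t\|\prod_{t'\in\cH\setminus\{t\}}|1-t/t'|,\qquad \gamma_t=1+\max_{\lambda\in\cL}\frac{\lambda}{|t-\lambda|}.
\]
If $\sum_{t\in\cH}\gamma_t/h_t\le\zeta$, then
\[
\|r_j(c)\|\ge1/\zeta\quad(0\le j<m),\qquad \|r_m(c)-r_*\|^2\le\zeta\|r_*\|^3 .
\]
\end{lem}
\begin{proof}
Write $\pi_t=\prod_{t'\in\cH\setminus\{t\}}(1-t/t')$. The vectors $c_t$ are orthogonal, so every polynomial $R$ satisfies
\begin{equation}\label{eq:Rt}
|R(t)/\pi_t|\le\|R(W)c\|/h_t\qquad(t\in\cH).
\end{equation}
For $R\in\Pi_{m-1}$, Lagrange interpolation on $\cH$ gives $1=R(0)=\sum_{t\in\cH}R(t)/\pi_t\le\zeta\|R(W)c\|$. This is the first claim.

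Next let $r_m(c)=R(W)c$ with $R\in\Pi_m$. Interpolation on $\cH\cup\{0\}$ gives
\[
\frac{R(\lambda)}{R_*(\lambda)}=1+\sum_{t\in\cH}\frac{R(t)}{\pi_t}\,\frac{\lambda}{t-\lambda}\qquad(\lambda\in\cL).
\]
By~\eqref{eq:Rt} and $\|r_m(c)\|\le\|r_*\|$, this ratio is at least $1-\zeta\|r_*\|$. The vector $r_*$ has components only at eigenvalues in $\cL$, whence $\langle r_m(c),r_*\rangle\ge(1-\zeta\|r_*\|)\|r_*\|^2$. Finally, \eqref{eq:orth} yields $\|r_*-r_m(c)\|^2=\|r_*\|^2-\langle r_m(c),r_*\rangle$, and the second claim follows.
\end{proof}

The second lemma says that zeros placed above the spectrum can reweight finitely many eigenvalues in several prescribed ways, up to one common set of factors.

\begin{lem}\label{lem:prod}
Let $T$ be a finite set of positive numbers, and let $I^+\subset(\max T,\infty)$ be an interval of positive length. Let $\mathcal O_0,\dots,\mathcal O_{L-1}$ be nonempty open subsets of $(0,\infty)^T$. Then there are a function $D:T\to(0,\infty)$ and nonempty finite sets $Z_k\subset I^+$ such that the polynomials $D_k(t)=\prod_{\Lambda\in Z_k}(1-t/\Lambda)$ satisfy
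\[
\bigl(D_k(t)/D(t)\bigr)_{t\in T}\in\mathcal O_k\qquad(0\le k<L).
\]
\end{lem}
\begin{proof}
Let $p=|T|$ and $\psi(\Lambda)=(\log(1-t/\Lambda))_{t\in T}$. The components $t/(\Lambda(\Lambda-t))$ of $\psi'$ have different nonzero poles, so they are linearly independent on every interval. Hence the values of $\psi'$ at some $p$ interior points of $I^+$ form a basis of $\R^T$. By the inverse function theorem, the sums $\psi(\Lambda_1)+\dots+\psi(\Lambda_p)$ with $\Lambda_i\in I^+$ cover a ball around some vector $a_*$.

Pick $a_k\in\mathcal O_k$, and take an integer $\ell$ so large that every $a_*+\ell^{-1}\log a_k$ lies in this ball, the logarithm being entrywise. Represent that vector by $p$ nodes, and repeat each node $\ell$ times. The product of the factors $1-t/\Lambda$ over this list is $D(t)a_k(t)$, where $D(t)=e^{\ell a_*(t)}$. Since $\mathcal O_k$ is open, the nodes can be moved slightly to make them distinct.
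\end{proof}

We come to the main result. Objects that belong to the larger instance carry a tilde.

\begin{thm}\label{thm:real}
Let $x^0,\dots,x^L$ be a strict run of an instance $(P,K,B,b)$ of order $n$ for the tolerances $\theta_0,\dots,\theta_{L-1}$, and let $0<\varepsilon\le\sigma/2$. There are an instance $(\tilde P,\tilde K,\tilde B,\tilde b)$ of some order $\tilde n>n$ and an open ball $\mathcal U\subset\R^{\tilde n}$ with the following properties.
\begin{itemize}
\item[(a)] The matrices $\tilde P$, $\tilde K$, $\tilde B$ are within $\varepsilon$ in norm of $P\oplus\Sigma$, $K\oplus0$, $B\oplus0$, respectively, where $\Sigma$ is a positive diagonal matrix. All singular values of $\tilde P$ lie between $\sigma-\varepsilon$ and $\max\{\|P\|,\sqrt2\,\sigma\}+\varepsilon$.
\item[(b)] Let $w^k$ be the iterates of Algorithm~\ref{alg:lsqr} on the new instance, with the same tolerances and any $w^0\in\mathcal U$. For $0\le k\le L$,
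\[
\|(w^k_1,\dots,w^k_n)-x^k\|\le\varepsilon,\qquad \|\tilde F(w^k)-(F(x^k),0)\|\le\varepsilon .
\]
\item[(c)] Suppose also that $x^L=x^0$ and $\|P^{-1}\|(\|K\|+\|B\|)<1$, and extend $x^k$ and $\theta_k$ with period $L$. Then (b) holds for all $k\ge0$.
\end{itemize}
\end{thm}

The proof appends four kinds of unknowns. A \emph{clock} of small amplitude records $k$. Through the absolute value it turns on one group of \emph{switches}, which sit at the top of the spectrum. The switches have small weight, but LSQR must still place a zero of its residual polynomial near each active one, because a \emph{ballast} at the bottom of the spectrum makes that polynomial very large at the top. These zeros reweight the remaining eigenvalues. They fix the size of each residual component, and they decide which \emph{sign} eigenvalues receive a zero. The resulting residual is the prescribed one, and it also advances the clock.

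\begin{proof}
Put $q=\|P^{-1}\|(\|K\|+\|B\|)$ and $s=\max\{\|P\|,\sqrt2\,\sigma\}+\varepsilon$. Let $\Gamma=1/(1-q)$ if $q<1$, and $\Gamma=\sum_{j=0}^Lq^j$ otherwise. Parameters are fixed in the order in which they appear. In Steps 1--5, conditions involving $k$ are imposed for all $0\le k<L$ unless stated otherwise.

\smallskip\noindent\emph{Step 1: the clock and the margins.}
Let $0<\tau\le\varepsilon/2$. Index the entries of $\R^L$ by $0,\dots,L-1$. Let $y^k\in\R^L$ have the entry $\tau$ in position $k\bmod L$ and $-\tau$ elsewhere, and put $v^k=(x^k,y^k)\in\R^d$ for $0\le k\le L$, where $d=n+L$. In a singular value decomposition of $P\oplus\sigma I_L$, increase the singular values by at most $\tau$ so that they become distinct, and call the resulting matrix $P_0$. For $v=(x,y)$ define
\[
G_0(v)=(G(x),0),\qquad F_0(v)=P_0v-G_0(v),\qquad \rho^k=G_0(v^k)-P_0v^{k+1}.
\]
Then $\|P_0^{-1}\|\le1/\sigma$, and $G_0$ has Lipschitz constant $q\sigma$. As $\tau\to0$, we have $F_0(v^k)\to(F(x^k),0)$ and $\rho^k\to(r^k,0)$. Because the run is strict, we can fix $\tau$ and $\mu\in(0,\varepsilon/2]$ such that
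\begin{equation}\label{eq:margin}
\|F_0(v^k)-(F(x^k),0)\|\le\varepsilon/2\quad(0\le k\le L),\qquad \|\rho^k\|+2\mu\le\theta_k\|F_0(v^k)\| .
\end{equation}
Choose $\alpha\in(0,\tau/2]$, then $\delta>0$, and then $\zeta>0$ so that
\begin{gather}
(s+q\sigma)\alpha+(1+s/\sigma)\delta\le\mu,\qquad 5\Gamma\delta\le\sigma\alpha,\label{eq:ad}\\
1/\zeta>\|F_0(v^k)\|+\mu,\qquad \zeta(\|\rho^k\|+\delta)^3\le\delta^2/4.\label{eq:zeta}
\end{gather}

\smallskip\noindent\emph{Step 2: the signs.}
Let $\lambda_1<\dots<\lambda_d$ be the eigenvalues of $W_0=P_0P_0^\top$, with orthonormal eigenvectors $u_1,\dots,u_d$. They lie in $[\sigma^2,s^2)$. Choose $\nu_1\in((\sigma-\varepsilon)^2,\sigma^2)$ and $\nu_i\in(\lambda_{i-1},\lambda_i)$ for $2\le i\le d$, and choose compact intervals of positive length
\[
I^-\subset\bigl((\sigma-\varepsilon)^2,\nu_1\bigr),\qquad I^+\subset\bigl(\max\{\lambda_d,2\sigma^2\},s^2\bigr).
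\]
Let $T=\{\nu_1,\lambda_1,\dots,\nu_d,\lambda_d\}$ and
\[
\gamma=1+\max\{\lambda/|t-\lambda|:\ \lambda\in T,\ t\in T\cup I^+,\ t\ne\lambda\}.
\]
For $S\subset\{1,\dots,d\}$, the product $\prod_{j\in S}(1-\lambda_i/\nu_j)$ is nonzero and has the sign $(-1)^{|S\cap\{1,\dots,i\}|}$. Every sign pattern arises in this way. We can therefore choose $S_k$ so that
\[
E_k(t)=\prod_{j\in S_k}(1-t/\nu_j)\quad\text{satisfies}\quad E_k(\lambda_i)\,u_i^\top\rho^k\ge0\quad(1\le i\le d).
\]

\smallskip\noindent\emph{Step 3: the switches.}
Let $\mathcal O_k$ be the set of all $a\in(0,\infty)^T$ with
\begin{gather}
\Bigl\|\Bigl(\sum_{i=1}^dE_k(\lambda_i)a(\lambda_i)u_i,\ \bigl(E_k(\nu_j)a(\nu_j)\bigr)_{j=1}^d\Bigr)-(\rho^k,0)\Bigr\|<\frac\delta4,\label{eq:O1}\\
\sum_{j\in S_k}\frac{\gamma}{a(\nu_j)\prod_{l\in S_k\setminus\{j\}}|1-\nu_j/\nu_l|}<\frac\zeta3 .\label{eq:O2}
\end{gather}
This set is open. To see that it is nonempty, take $a(\lambda_i)$ close to the nonnegative number $u_i^\top\rho^k/E_k(\lambda_i)$, take $a(\nu_j)$ small for $j\notin S_k$, and take $a(\nu_j)$ large for $j\in S_k$, where $E_k(\nu_j)=0$. Lemma~\ref{lem:prod} now provides $D$, $Z_k$ and $D_k$ such that~\eqref{eq:O1} and~\eqref{eq:O2} hold with $a=D_k/D$.

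Introduce one switch coordinate for each pair $(l,\Lambda)$ with $0\le l<L$ and $\Lambda\in Z_l$, and let $n_s$ be their number. Define $\phi:\R^L\to\R^{n_s}$ by
\[
\phi(y)_{(l,\Lambda)}=\beta\,(y_l+|y_l|),
\]
where $\beta>0$ satisfies $\beta\sqrt{n_s}\le\varepsilon$ and $3\beta\tau\sqrt{n_s}\le\delta$. If $\|y-y^k\|\le\alpha$, then $y_k\in[\tau/2,3\tau/2]$ and all other entries of $y$ are negative. In that case
\begin{equation}\label{eq:switch}
\phi(y)_{(k,\Lambda)}\ge\beta\tau,\qquad \phi(y)_{(l,\Lambda)}=0\quad(l\ne k),\qquad \|\phi(y)\|\le\delta .
\end{equation}

\smallskip\noindent\emph{Step 4: the ballast.}
Let $Y$ consist of $J$ distinct points of $I^-$ together with points $\eta_i\in(\nu_i,\lambda_i)$, $1\le i\le d$. Put $Q(t)=\prod_{\eta\in Y}(1-t/\eta)$. With $\Lambda_0=\min I^+$, we have
\[
|Q(\Lambda)|\ge(\Lambda_0/\sigma^2-1)^J\,(\Lambda_0/\lambda_d-1)^d\qquad(\Lambda\in I^+).
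\]
This bound tends to infinity with $J$, because $\Lambda_0>2\sigma^2$. Fix $J$ and the points in $I^-$ so that, for every choice of the $\eta_i$,
\begin{equation}\label{eq:heavyZ}
\sum_{\Lambda\in Z_k}\frac{\gamma}{\beta\tau\,|Q(\Lambda)E_k(\Lambda)|\prod_{\Lambda'\in Z_k\setminus\{\Lambda\}}|1-\Lambda/\Lambda'|}\le\frac\zeta3 .
\end{equation}
As $\eta_i\to\lambda_i$ for all $i$, the matrix $Q(W_0)$ tends to zero. Fix the $\eta_i$ so that
\begin{equation}\label{eq:leak}
\|(QE_kD_k)(W_0)\,G_0(v)\|\le\delta/4\qquad\text{whenever }\|v-v^k\|\le\alpha .
\end{equation}
Define the disjoint sets
\[
\cH_k=Y\cup Z_k\cup\{\nu_j:j\in S_k\},\qquad \cL_k=T\setminus\{\nu_j:j\in S_k\}.
\]

\smallskip\noindent\emph{Step 5: the new instance.}
A vector $w\in\R^{\tilde n}$ has four blocks: $v=(x,y)\in\R^d$, then $d$ sign coordinates, $n_s$ switch coordinates and $|Y|$ ballast coordinates. For $C>0$, set
\begin{align*}
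\hat P&=P_0\oplus\operatorname{diag}(\sqrt{\nu_j})_j\oplus\operatorname{diag}(\sqrt\Lambda)_{(l,\Lambda)}\oplus\operatorname{diag}(\sqrt\eta)_{\eta\in Y},\\
\hat G(w)&=(G_0(v),\,0,\,\phi(y),\,0),\\
f&=\Bigl(\sum_{i=1}^d\frac{u_i}{Q(\lambda_i)D(\lambda_i)},\ \Bigl(\frac1{Q(\nu_j)D(\nu_j)}\Bigr)_{j=1}^d,\ 0,\ (C,\dots,C)\Bigr).
\end{align*}
Let $\xi=\hat P^{-1}f$. Let $\xi'$ be obtained from $\xi$ by setting its first three blocks to zero and rescaling to the length $\|\xi\|$. Let $U$ be the rotation in the plane of $\xi$ and $\xi'$ with $U\xi'=\xi$. Only the ballast block of $\xi$ depends on $C$, so $U\to I$ as $C\to\infty$. Fix $C$ so large that
\begin{gather}
s\|U-I\|\le\varepsilon/2,\qquad \|U-I\|\max_{0\le l\le L}\|v^l\|\le\delta/\sigma,\label{eq:rot}\\
\sum_{\eta\in Y}\frac{1+\max_{\lambda\in\cL_k}\lambda/|\eta-\lambda|}{C\prod_{t\in\cH_k\setminus\{\eta\}}|1-\eta/t|}\le\frac\zeta3 .\label{eq:heavyY}
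\end{gather}
The new instance is given by
\[
\tilde P=\hat PU,\qquad \tilde G(w)=\hat G(w)+f=\tilde Kw+\tilde B|w|+\tilde b .
\]
Here $\tilde b=(b,0)+f$, while $\tilde K$ and $\tilde B$ arise from $K\oplus0$ and $B\oplus0$ by inserting the $n_s$ entries $\beta$ that define $\phi$. The matrices $\tilde P$ and $\hat P$ have the same singular values. Part (a) thus follows from the choice of $\tau$, $\beta$ and the nodes, together with~\eqref{eq:rot}. We also note that
\begin{equation}\label{eq:struct}
\tilde P\tilde P^\top=\hat P\hat P^\top,\qquad \tilde P\xi'=f,\qquad \|\hat P\|\le s,\qquad \|\hat P^{-1}\|\le2/\sigma .
\end{equation}

\smallskip\noindent\emph{Step 6: one outer step.}
Put $e_k=\|w^k-\xi'-(v^k,0)\|$, and assume $e_k\le\alpha$. Since $\xi'$ is supported on the ballast, the first block $v$ of $w^k$ satisfies $\|v-v^k\|\le e_k$. By~\eqref{eq:struct}, $\tilde F(w^k)=\hat PU(w^k-\xi')-\hat G(w^k)$. Hence \eqref{eq:switch}, \eqref{eq:rot} and~\eqref{eq:ad} give
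\begin{equation}\label{eq:Fclose}
\|\tilde F(w^k)-(F_0(v^k),0)\|\le s(e_k+\delta/\sigma)+q\sigma e_k+\delta\le\mu .
\end{equation}
This estimate is valid for $k=L$ as well, because $y^L=y^0$.

For $k<L$, apply Lemma~\ref{lem:heavy} to $W=\hat P\hat P^\top$ and $c=\tilde G(w^k)$, with $\cH=\cH_k$ and $\cL=\cL_k$. By~\eqref{eq:switch}, $c$ has no component at any other eigenvalue. The polynomial of the lemma is $R_*=QE_kD_k$. The contributions of the sign nodes, of $Z_k$ and of $Y$ to $\sum\gamma_t/h_t$ are each at most $\zeta/3$, by \eqref{eq:O2}, \eqref{eq:heavyZ} and~\eqref{eq:heavyY}, respectively. Moreover, $R_*(W)f$ is within $\delta/4$ of $(\rho^k,0)$ by~\eqref{eq:O1}, and $\|R_*(W)\hat G(w^k)\|\le\delta/4$ by~\eqref{eq:switch} and~\eqref{eq:leak}. Thus $\|r_*-(\rho^k,0)\|\le\delta/2$. With $m=|\cH_k|$, the lemma, \eqref{eq:zeta} and~\eqref{eq:Fclose} yield
\begin{equation}\label{eq:res}
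\|r_j(c)\|>\|\tilde F(w^k)\|\quad(j<m),\qquad \|r_m(c)-(\rho^k,0)\|\le\delta .
\end{equation}
Since $\delta\le\mu$, it follows from~\eqref{eq:margin} and~\eqref{eq:Fclose} that
\[
\|r_m(c)\|\le\theta_k\|F_0(v^k)\|-\mu\le\theta_k\|\tilde F(w^k)\| .
\]
So LSQR stops at step $m$ exactly, and $U(w^{k+1}-\xi')=\hat P^{-1}(\hat G(w^k)-r_m(c))$. Compare this with $v^{k+1}=P_0^{-1}(G_0(v^k)-\rho^k)$. By \eqref{eq:switch}, \eqref{eq:struct} and~\eqref{eq:res},
\[
\|U(w^{k+1}-\xi')-(v^{k+1},0)\|\le qe_k+4\delta/\sigma .
\]
As $U$ is orthogonal, \eqref{eq:rot} now gives $e_{k+1}\le qe_k+5\delta/\sigma$.

\smallskip\noindent\emph{Step 7: induction.}
Let $\mathcal U$ be the ball $e_0<\delta/\sigma$. By Step 6 and~\eqref{eq:ad}, induction gives
\[
e_k\le\frac{5\delta}\sigma\sum_{j=0}^kq^j\le\alpha\qquad(0\le k\le L).
\]
Together with~\eqref{eq:Fclose} and~\eqref{eq:margin}, this proves (b). In case (c), $v^L=v^0$, so Step 6 applies at every $k$ with the data of index $k\bmod L$. Since $\sum_{j\ge0}q^j=\Gamma$, the induction continues for all $k$.
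\end{proof}

Theorem~\ref{thm:real} transfers examples from Algorithm~\ref{alg:inms} to Algorithm~\ref{alg:lsqr}. Applied to a scalar equation, it shows that Proposition~\ref{prop:upper} cannot be improved for Algorithm~\ref{alg:lsqr} when $\kappa>\sqrt2$.

\begin{thm}\label{thm:sharp}
Let $0<q<1$ and $\kappa>\sqrt2$, and consider Algorithm~\ref{alg:lsqr}.
\begin{itemize}
\item[(a)] For all $L\ge1$ and $\theta_0,\dots,\theta_{L-1}\in(0,1)$,
\[
\sup\frac{\|F(x^L)\|}{\|F(x^0)\|}=\prod_{k=0}^{L-1}\bigl(q+(1+q)\theta_k\bigr),
\]
where the supremum is over the instances in $\cC(q,\kappa)$ and the starting points $x^0\ne x^*$.
\item[(b)] For every constant tolerance $\theta$ with $(1-q)/(1+q)<\theta<1$, some instance in $\cC(q,\kappa)$ has an open ball of starting points from which the iterates do not converge and $\inf_k\|F(x^k)\|>0$.
\end{itemize}
\end{thm}
\begin{proof}
The upper bound in (a) is Proposition~\ref{prop:upper}. Take $0<p<q$ and the scalar instance $(P,K,B,b)=(1,0,-p,1+p)$, for which $F(x)=(1+p)(x-1)$ when $x>0$. Given $0<t_k<\theta_k$, define
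\[
x^{k+1}-1=-\bigl(p+(1+p)t_k\bigr)(x^k-1),
\]
with $x^0\ne1$ so close to $1$ that $x^0,\dots,x^L>0$. Then $r^k=t_kF(x^k)$, so this is a strict run. The instance supplied by Theorem~\ref{thm:real} belongs to
\[
\cC\Bigl(\frac{p+2\varepsilon}{1-\varepsilon},\ \frac{\sqrt2+\varepsilon}{1-\varepsilon}\Bigr),
\]
which is contained in $\cC(q,\kappa)$ for small $\varepsilon$. Its residual ratio tends to $\prod_k(p+(1+p)t_k)$ as $\varepsilon\to0$. Letting $p\to q$ and $t_k\to\theta_k$ proves (a).

For (b), take $p$ so close to $q$ that $t_0=t_1=(1-p)/(1+p)<\theta$. Then $x^k-1=(-1)^k(x^0-1)$. Apply Theorem~\ref{thm:real}(c) with $L=2$ and a sufficiently small $\varepsilon<|x^0-1|$.
\end{proof}

Part (a) also covers the decreasing tolerances used in the computations of~\cite{ych}. With them the method converges whenever $q<1$, by Proposition~\ref{prop:upper}, but the residual may first grow.

\begin{cor}
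Let $\kappa>\sqrt2$, $1/2\le q<1$ and $\theta_k=\min\{1/2,\,1/\max\{1,k-10\}\}$. For Algorithm~\ref{alg:lsqr}, the supremum of $\|F(x^L)\|/\|F(x^0)\|$ over $\cC(q,\kappa)$, $x^0\ne x^*$ and $L\ge1$ lies between two positive absolute multiples of $(1-q)^{-2}$.
\end{cor}
\begin{proof}
Put $a=1+1/q\in[2,3]$. The logarithm of the product in Theorem~\ref{thm:sharp}(a) is
\[
L\log q+\sum_{k<L}\log(1+a\theta_k)=L\log q+a\log L+O(1),
\]
uniformly in $q$ and $L$. Its maximum over $L$ is $-a\log|\log q|+O(1)=-2\log(1-q)+O(1)$.
\end{proof}

It remains to show that the number $\sqrt2$ is not an artefact of the construction. Step 4 needed a residual polynomial that is large on part of the spectrum. For $\kappa\le\sqrt2$ there is none, and this ties consecutive residuals together.

\begin{lem}\label{lem:tie}
Let the singular values of $P$ lie in $[1,\sqrt2]$. For each $k$, the residuals of Algorithm~\ref{alg:lsqr} and the vector $g^k=G(x^k)-G(x^{k+1})$ satisfy
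\begin{equation}\label{eq:tie}
\langle r,\ r^{k+1}-r^k+Xg^k\rangle=0
\end{equation}
for some $r\in\{r^k,r^{k+1}\}$ and some symmetric matrix $X$ such that $\|X\|\le1$ and $X+W-I$ is positive semidefinite.
\end{lem}
\begin{proof}
Write $r^k=R_k(W)c^k$ with $R_k\in\Pi_{m_k}$. We recall why all zeros of $R_k$ lie in $[1,2]$. If $r^k=0$, they are the $m_k$ eigenvalues present in $c^k$. Otherwise let $\pi$ be the monic polynomial whose simple zeros are the sign changes of $R_k$ in $(1,2)$. If $\deg\pi<m_k$, then~\eqref{eq:orth} gives $\langle R_k(W)c^k,W\pi(W)c^k\rangle=0$. As $R_k\pi$ does not change sign on $[1,2]$, this forces $r^k=0$, a contradiction. So $R_k$ has $m_k$ zeros in $(1,2)$.

Thus $R_k(\lambda)$ is a product of factors $1-\lambda/t$ with $t\in[1,2]$. For $\lambda\in[1,2]$, each factor lies in $[1-\lambda,1]\subset[-1,1]$. Hence $|R_k(\lambda)|\le1$. A negative product contains a negative factor, so also $R_k(\lambda)\ge1-\lambda$. Every matrix $R_k(W)$ therefore has the properties required of $X$.

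If $m_k\ge m_{k+1}$, apply~\eqref{eq:orth} to $c^k$ and $R_{k+1}$. Since $R_{k+1}(W)c^k=r^{k+1}+R_{k+1}(W)g^k$, we obtain~\eqref{eq:tie} with $r=r^k$ and $X=R_{k+1}(W)$. Otherwise apply it to $c^{k+1}$ and $R_k$. Since $R_k(W)c^{k+1}=r^k-R_k(W)g^k$, we obtain~\eqref{eq:tie} with $r=r^{k+1}$ and $X=R_k(W)$.
\end{proof}

\begin{thm}\label{thm:small}
Let $0<q<1$, and consider Algorithm~\ref{alg:lsqr} on $\cC(q,\sqrt2)$.
\begin{itemize}
\item[(a)] Let $\theta\in(0,1)$ and $\chi=q+(1+q)\theta$. There is $\eta>0$, depending only on $q$ and $\theta$, such that
\[
\|F(x^{k+2})\|\le(\chi^2-\eta)\|F(x^k)\|\qquad\text{whenever }\theta_k,\theta_{k+1}\le\theta+\eta .
\]
\item[(b)] If $q<1/4$ and all $\theta_k\le\theta<1-8q^2$, then $x^k\to x^*$ R-linearly for every $x^0$.
\end{itemize}
\end{thm}
\begin{proof}
Multiplying an instance by a positive number does not change the iterates, so we assume $\sigma=1$. Write $F^k=F(x^k)$.

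(a) Suppose the claim is false. Then there is a sequence of counterexamples with $\eta\to0$, possibly of growing order. In each of them we may take $k=0$ and, after scaling $b$ and the iterates, $\|F^0\|=1$. Below, $o(1)$ refers to this sequence and is meant in norm for vectors.

We have $\|F^2\|\ge\chi^2-o(1)$, while each step multiplies the residual norm by at most $\chi+o(1)$. Hence $\|F^1\|=\chi+o(1)$, and all inequalities in the proof of Proposition~\ref{prop:upper} are equalities up to $o(1)$ for $k=0,1$. In particular,
\[
\|r^k\|=\theta\|F^k\|+o(1),\quad \|F^k+r^k\|=(1+\theta)\|F^k\|+o(1),\quad \|g^0\|=q(1+\theta)+o(1).
\]
Near-equality in the Euclidean triangle inequality forces the two vectors to be nearly parallel, regardless of the dimension. Applying this to $F^0+r^0$, to $F^1=g^0-r^0$ and to $F^1+r^1$ gives
\[
r^0=\theta F^0+o(1),\qquad g^0=-q(1+\theta)F^0+o(1),\qquad r^1=-\theta\chi F^0+o(1).
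\]
Insert these into~\eqref{eq:tie}. Since $\|X\|\le1$, either choice of $r$ leads to
\begin{equation}\label{eq:contra}
\theta(1+\chi)+q(1+\theta)\langle F^0,XF^0\rangle=o(1).
\end{equation}
Near-equality in~\eqref{eq:chain} also gives $\langle F^0,W^{-1}F^0\rangle=\|P^{-1}F^0\|^2=1+o(1)$. As $\lambda-1\le2(1-1/\lambda)$ on $[1,2]$, it follows that $\langle F^0,(W-I)F^0\rangle=o(1)$. By Lemma~\ref{lem:tie}, $\langle F^0,XF^0\rangle\ge-o(1)$, which contradicts~\eqref{eq:contra}.

(b) Let $V_k=\|r^k\|+2\|g^k\|$. Fix $k$ and abbreviate
\[
g=\|g^k\|,\qquad u=\|r^k\|+g,\qquad h=\|r^{k+1}-r^k\|,
\]
so that $V_k=u+g$. By~\eqref{eq:chain}, $\|F^{k+1}\|\le u$ and $\|g^{k+1}\|\le q\|g^k-r^k+r^{k+1}\|\le q(g+h)$. Therefore
\[
\|r^{k+1}\|\le\theta u,\qquad V_{k+1}\le\|r^{k+1}\|+2qg+2qh .
\]
If~\eqref{eq:tie} holds with $r=r^k$, then
\[
h^2=\|r^{k+1}\|^2-\|r^k\|^2+2\langle r^k,Xg^k\rangle\le u^2-\|r^k\|^2+2\|r^k\|g\le4ug .
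\]
Hence $2qh\le8q^2u+g/2$ and $V_{k+1}\le(\theta+8q^2)u+(\tfrac12+2q)g$.

If~\eqref{eq:tie} holds with $r=r^{k+1}$, put $\Delta=u-\|r^{k+1}\|\ge(1-\theta)u$. Pythagoras' theorem gives
\[
\|r^{k+1}-r^k+Xg^k\|^2=\|r^k-Xg^k\|^2-\|r^{k+1}\|^2\le2u\Delta .
\]
Hence $2qh\le2qg+2q\sqrt{2u\Delta}\le2qg+4q^2u+\Delta/2$ and $V_{k+1}\le\frac12(1+\theta+8q^2)u+4qg$.

In both cases
\[
V_{k+1}\le\max\bigl\{\tfrac12(1+\theta+8q^2),\ \tfrac12+2q\bigr\}V_k,
\]
and the factor is less than $1$. The claim follows from $\|F^{k+1}\|\le V_k$ and~\eqref{eq:eb}.
\end{proof}

To summarize, let $\theta^*(q,\kappa)$ be the supremum of the numbers $\bar\theta<1$ such that Algorithm~\ref{alg:lsqr} converges to $x^*$ for every constant tolerance $\theta\le\bar\theta$, every instance in $\cC(q,\kappa)$ and every starting point.

\begin{cor}\label{cor:thr}
Let $0<q<1$ and $\kappa\ge1$. Then
\[
\theta^*(q,\kappa)=\frac{1-q}{1+q}\quad\text{if }\kappa>\sqrt2,\qquad\qquad \theta^*(q,\kappa)>\frac{1-q}{1+q}\quad\text{if }\kappa\le\sqrt2 .
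\]
If $\kappa\le\sqrt2$ and $q<1/4$, then also $\theta^*(q,\kappa)\ge1-8q^2$.
\end{cor}
\begin{proof}
The equality follows from Proposition~\ref{prop:upper} and Theorem~\ref{thm:sharp}(b). For the strict inequality, use Theorem~\ref{thm:small}(a) with $\theta=(1-q)/(1+q)$, for which $\chi=1$. The last statement is Theorem~\ref{thm:small}(b).
\end{proof}

\begin{rem}
The threshold thus jumps at $\kappa=\sqrt2$. For small $q$, its distance from $1$ changes there from at most $8q^2$ to $2q/(1+q)$. It also follows that $\sqrt2$ cannot be replaced by a smaller constant in Theorem~\ref{thm:real}(a), since the proof of Theorem~\ref{thm:sharp}(b) would then apply with $\kappa=\sqrt2$.
\end{rem}

\section{A numerical example}\label{sec:example}
The instances built in Theorem~\ref{thm:real} have large order and entries of very different sizes, and we make no claim about their behaviour under rounding. Farther above the threshold, failure already occurs on small equations. The following one can be checked by hand.

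\begin{exam}\label{ex:two}
Take the Picard splitting $P=A$, $K=0$, with
\[
A=\begin{pmatrix}2&0\\0&1\end{pmatrix},\qquad B=\begin{pmatrix}0&0\\0&-0.7\end{pmatrix},\qquad b=\begin{pmatrix}17\\48.5\end{pmatrix}.
\]
Here $q=0.7$, $\kappa=2$ and $x^*=(8.5,\,485/17)$. Theorem~\ref{thm:ych} covers $\theta<1/9$, and $\theta^*(0.7,2)=3/17$. We use the constant tolerance $\theta=1/2$ and $x^0=(8.5,45)$. The first LSQR iterate is
\[
z_1(c)=\frac{\|A^\top c\|^2}{\|AA^\top c\|^2}\,A^\top c,
\]
and the second is $A^{-1}c$. Table~\ref{tab:two} lists two outer steps. They end at $x^2=x^0$, so Algorithm~\ref{alg:lsqr} cycles.
\end{exam}

\begin{table}[ht]
\centering\small
\caption{The cycle in Example~\ref{ex:two}. Vectors are exact; norms are rounded to two decimals.}\label{tab:two}
\smallskip
\begin{tabular}{ccccccccc}
\toprule
$k$&$x^k$&$c^k$&$F(x^k)$&$\theta\|F(x^k)\|$&$\|r_0(c^k)\|$&$\|r_1(c^k)\|$&$m_k$&$x^{k+1}$\\
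\midrule
$0$&$(8.5,45)$&$(17,17)$&$(0,28)$&$14.00$&$24.04$&$12.37$&$1$&$(10,5)$\\
$1$&$(10,5)$&$(17,45)$&$(3,-40)$&$20.06$&$48.10$&$28.15$&$2$&$(8.5,45)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}
In exact arithmetic, zero-started LSQR can imitate every finite strict run of the INMS method on a suitably enlarged equation. Consequently, among bounds that depend only on $q\in(0,1)$ and $\kappa>\sqrt2$, the tolerance $(1-q)/(\kappa+q)$ of~\cite{ych} can be raised to $(1-q)/(1+q)$ and no further, even for this specific inner solver. For $\kappa\le\sqrt2$ a further improvement holds. We have not determined the exact threshold for $1<\kappa\le\sqrt2$, nor whether Algorithm~\ref{alg:lsqr} always converges at $\theta=(1-q)/(1+q)$ when $\kappa>\sqrt2$.

\end{document}
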